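# Sharp thresholds of the Stochastic Ising Block Model from low to high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Ising Block Model (SIBM), a graph is drawn from the two-community stochastic block model and then hidden. One observes $m$ independent samples of an Ising model on this graph, with attraction $\beta$ on edges and a weak repulsion, governed by $\alpha$, on non-edges. The goal is to recover the communities exactly. For edge probabilities $a\log n/n$ and $b\log n/n$ and constants $\alpha>b\beta$, Ye found the sharp threshold on $m$ and showed that majority voting attains it.

We find the sharp threshold for every bounded sequence $\beta=\beta_n>0$ with $\alpha/\beta>b$ fixed, and for degrees from logarithmic up to $n^{o(1)}$. It is the smaller of an explicit voting threshold and $2\log n/\beta^2$, and it is attained in polynomial time. The formula holds on both sides of the phase transition of the Ising model and throughout the critical window, and it contains Ye's threshold as a special case. At high temperature it also holds for $\alpha\le b\beta$, including the ordinary ferromagnet. There the transition is all-or-nothing: below the threshold, no estimator beats random guessing.

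## I. Introduction

In the stochastic block model (SBM), $n$ vertices are split into two communities of equal size. Two vertices are joined with probability $p$ if they lie in the same community, and with probability $q<p$ otherwise. For $p=a\log n/n$ and $q=b\log n/n$, the graph determines the communities when $\sqrt a-\sqrt b>\sqrt2$, and it does not when $\sqrt a-\sqrt b<\sqrt2$ [ABH16, MNS16].

An Ising model on a graph is a random assignment of signs in which neighbors tend to agree. Ye [Ye20] combined the two models into the Stochastic Ising Block Model (SIBM). The graph comes from the SBM but is never seen, and the communities must be recovered from $m$ independent Ising samples on it. The Ising model has an inverse temperature $\beta$ and a repulsion parameter $\alpha$. For constants $\alpha>b\beta$, Ye proved that exact recovery is possible if $\lceil m/2\rceil\beta>\beta^*$ and impossible if $\lceil m/2\rceil\beta<\beta^*$, where
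$$\beta^*=\frac12\log\frac{a+b-2-\sqrt{(a+b-2)^2-4ab}}{2b}.$$

A vertex has of order $\log n$ neighbors, so a constant $\beta$ is a very low temperature. A single sample then agrees with the partition, up to sign, at all but $o(n)$ vertices, and the proofs in [Ye20] rest on this fact. The phase transition of the Ising model occurs at $\beta$ of order $1/\log n$. At that scale a sample is wrong at a positive fraction of the vertices, and above the critical temperature it is asymptotically uncorrelated with the partition.

In this paper we extend the sharp threshold to all bounded sequences $\beta_n$, and to degrees up to $n^{o(1)}$. The samples carry two kinds of information about a vertex. Its own spins act as noisy votes for its label, and its correlations with other vertices reveal its edges. Each kind has its own threshold, and we prove that no way of combining them beats the smaller of the two to first order.

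For logarithmic degrees, the sample complexity is constant in Ye's regime, of order $\log n$ at a fixed fraction of the critical temperature, and of order $\log^3 n$ at the critical temperature. We obtain the leading constant everywhere. The switch from votes to edges takes place at relative distance of order $1/\log^2 n$ from the critical point.

**Related works:** The closest work is [Ye20], from which we take the model, the voting algorithm, and a symmetry argument used in Section IV. Zhao, Ye and Huang [ZYH21] treat several communities, again with constant parameters. In the Ising blockmodel of [BRS19] there is no random graph, and the sample complexity is of order $\log n$ or $n\log n$ according to the phase; see [LS20] for the critical line. Our results show that sharing one sparse graph across the samples can make the high-temperature problem far easier. The magnetization of Ising models on random graphs and block models is studied in [KLS19, BJS26, PS26]. Those results do not concern recovery of communities from samples.

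Several of our tools are adapted from elsewhere:

- The free energy bound uses interpolation with coupled replicas, as in Guerra and Toninelli [GT04], for a partition function normalized as in [PS26].
- The covariance bound follows the Gaussian decomposition of Bauerschmidt and Bodineau [BB19]. Bounds that allow an antiferromagnetic mean-field term are known [AKV24, MS25], and we include a short proof of the version we need.
- The entrywise estimates use the leave-one-out method [AFWZ20].
- Our second algorithm combines correlation thresholding (see [BM09]) with the semidefinite program of [HWX16].
- The constant $2$ in $2\log n/\beta^2$, and the truncated second moment behind it, are familiar from sparse signal detection [Ing97, DJ04].

**Organization of the paper:** Section II states the results, and Section III explains the ideas and gives the algorithms. Section IV treats low temperatures. Sections V and VI analyze the Ising measure at the remaining temperatures, and Sections VII–IX use this analysis to finish the proofs. Section X lists open problems.

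## II. Problem setup and main results

**Definition 1 (SIBM, [Ye20]).** Let $n$ be even, and let $X$ be uniform among the vectors in $\{\pm1\}^n$ with sum zero. Given $X$, the graph $G$ contains each pair $\{i,j\}$ independently, with probability $p=ad/n$ if $X_i=X_j$ and $q=bd/n$ otherwise. Given $G$, the samples $\sigma^{(1)},\dots,\sigma^{(m)}\in\{\pm1\}^n$ are independent with law
$$P_G(\sigma)\propto\exp\Big(\beta\sum_{\{i,j\}\in E(G)}\sigma_i\sigma_j-\frac{\alpha d}{n}\sum_{\{i,j\}\notin E(G)}\sigma_i\sigma_j\Big).$$
An estimator $\hat X\in\{\pm1\}^n$ sees only the samples. Its *success probability* is $P(\hat X=\pm X)$.

The setting of [Ye20] is $d=\log n$ with $\alpha$ and $\beta$ constant. We fix $a>b>0$ and $\rho\ge0$, put $\alpha=\rho\beta$, and let $d$, $\beta$ and $m$ depend on $n$. Throughout,
$$0<\beta=O(1),\qquad d=n^{o(1)},\qquad \liminf_{n\to\infty}\frac{(\sqrt a-\sqrt b)^2d}{\log n}>2. \tag{1}$$
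The last condition places the graph itself strictly above its exact recovery threshold. Define
$$\lambda=\frac{a-b}{2}\,d\tanh\beta,\qquad \kappa=\frac{a+b}{2}\,d\tanh\beta-\alpha d.$$
We also assume throughout that
$$\rho>b,\qquad\text{or}\qquad \max(\lambda,\kappa)\le1\ \text{ for all }n. \tag{2}$$
The first alternative is Ye's condition $\alpha>b\beta$. The second is the high-temperature phase, critical point included, for arbitrary $\rho$. It allows $\alpha=0$.

**Main Problem:** *Under (1) and (2), how many samples does exact recovery require?*

Let $\mu\in[0,1)$ be the largest solution of $\mu=\tanh(\lambda\mu)$. Thus $\mu>0$ exactly when $\lambda>1$. Let
$$I(t)=\sup_{\xi\in\mathbb R}\Big\{\xi t-\frac a2(e^\xi-1)-\frac b2(e^{-\xi}-1)\Big\}=t\log\frac{t+\sqrt{t^2+ab}}{a}-\sqrt{t^2+ab}+\frac{a+b}{2},$$
and define
$$m_{\rm vote}=\sup_{t>0}\frac{\log n-d\,I(t)}{\log\cosh(\beta d\mu t)},\qquad m_{\rm edge}=\frac{2\log n}{\beta^2},\qquad M=\min(m_{\rm vote},m_{\rm edge}), \tag{3}$$
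with $m_{\rm vote}=\infty$ if $\mu=0$. Write $\bar m=2\lceil m/2\rceil$. This rounding matters only when $M$ stays bounded.

**Theorem 1.** *Assume (1) and (2), and fix $\epsilon\in(0,1)$.*

*(i) If $\bar m\ge(1+\epsilon)M$, then an algorithm running in time polynomial in $n$ and $m$ has success probability $1-o(1)$. When $M=m_{\rm vote}$, time $O(nm)$ suffices.*

*(ii) If $\bar m\le(1-\epsilon)M$, then every estimator has success probability $o(1)$.*

For logarithmic degrees the threshold takes the following form.

**Corollary 1.** *Let $d=\log n$, $\sqrt a-\sqrt b>\sqrt2$ and $\rho>b$. Put $\Upsilon=\max_{t>0}(1-I(t))/t^2$. Up to a factor $1+o(1)$, the threshold $M$ is as follows.*

| Regime | Threshold |
|---|---|
| $\beta\log n\to\infty$ | $2\beta^*/\beta$ |
| $\lambda$ tends to a limit in $(1,\infty)$ | $\displaystyle \log n\cdot\max_{t>0}\frac{1-I(t)}{\log\cosh(2\lambda\mu t/(a-b))}$ |
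| $\lambda>1$ and $\lambda\to1$ | $\displaystyle \frac{(a-b)^2}{2}\log n\cdot\min\Big\{\frac{\Upsilon}{3(\lambda-1)},\ \log^2n\Big\}$ |
| $\lambda\le1$ | $2\log n/\beta^2$ |

*Proof.* The number $\beta^*$ satisfies $\frac a2(e^{-2\beta^*}-1)+\frac b2(e^{2\beta^*}-1)=-1$ and $\beta^*<\frac14\log\frac ab$. Taking $\xi=-2\beta^*$ in the definition of $I$ gives $1-I(t)\le2\beta^*t$, with equality at $t=(ae^{-2\beta^*}-be^{2\beta^*})/2>0$. In the first row $\mu\to1$, so the claim follows from $\log\cosh x\sim x$ as $x\to\infty$. The third row follows from $\mu^2\sim3(\lambda-1)$ and $\log\cosh x\sim x^2/2$ as $x\to0$. The other rows are immediate from (3). ∎

For constant $\beta$, the first row is the threshold $\lceil m/2\rceil\beta=\beta^*$ of [Ye20, Theorem 1(i) and Theorem 2]. At high temperature we prove a stronger converse.

**Theorem 2.** *Assume (1), (2) and $\lambda\le1$, and fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)\,2\log n/\beta^2$, then $\hat X\cdot X/n\to0$ in probability for every estimator $\hat X$.*

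**Notation.** We write $L=\log n$, $\theta=\beta d$ and $\psi(t)=\log\cosh(\theta\mu t)$. Positive constants $c,C$ may change from line to line, and all error terms are uniform over vertices and samples. "With high probability" (w.h.p.) means with probability $1-o(1)$. We condition on $X$ except when bounding the performance of a general estimator. The Euclidean norm of a vector is $|v|$, and the operator norm of a matrix is $\|W\|$.

Let $A$ be the adjacency matrix of $G$, and put $\beta'=\beta+\alpha d/n$ and $\tau=\tanh\beta'$. Define
$$K=\beta'A-\frac{\alpha d}{n}(\mathbf 1\mathbf 1^T-\mathrm{Id}),\qquad \bar A=E[A\mid X]=\frac{p+q}{2}\mathbf 1\mathbf 1^T+\frac{p-q}{2}XX^T-p\,\mathrm{Id}. \tag{4}$$
Then $P_G(\sigma)\propto\exp(\frac12\sigma^TK\sigma)$. For $S\subset[n]$, let $P_G^S$ be the Ising measure on $\{\pm1\}^{S^c}$ obtained by deleting the rows and columns $S$ from $K$. For a configuration $\sigma$, put
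$$x=X\cdot\sigma/n,\qquad z=\mathbf 1\cdot\sigma/n,\qquad \chi=\operatorname{sign}(x).$$
Let $A_i$ and $B_i$ count the neighbors of $i$ inside and outside its community, and let $t_i=(A_i-B_i)/d$. We say that $i$ has *type* $t$ if
$$A_i=\Big\lfloor\frac d2\big(\sqrt{t^2+ab}+t\big)\Big\rfloor,\qquad B_i=\Big\lfloor\frac d2\big(\sqrt{t^2+ab}-t\big)\Big\rfloor.$$
In that case $t_i=t+O(1/d)$. The following facts are proved in Appendix A.

**Lemma 1.** *There are constants $0<t_-<\frac{a-b}{2}<t_+$ with the following properties.*

*(a) Let $\mathcal G_0$ be the set of graphs with $\|A-\bar A\|\le C\sqrt d$, all degrees at most $Cd$, and at most $C$ common neighbors for every two vertices. Then $P(G\notin\mathcal G_0)=O(n^{-20})$. Moreover, w.h.p. all $t_i$ lie in $[t_-,t_+]$.*

*(b) If $\mu>0$, the supremum in (3) is attained at some $t^*\in[t_-,t_+]$, and $m_{\rm vote}\psi(t)\asymp L$ uniformly for $t\in[t_-,t_+]$.*

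*(c) If $\bar m\ge(1+\epsilon)m_{\rm vote}$, then w.h.p. $\sum_i\exp(-(1-o(1))\bar m\psi(t_i))=o(1)$.*

*(d) For $t\in[t_-,t_+]$, a vertex has type $t$ with probability $p_{\rm type}\asymp e^{-dI(t)}/d$. If $np_{\rm type}\to\infty$, then w.h.p. each community has at least $np_{\rm type}/4$ vertices of type $t$.*

It suffices to prove the theorems along subsequences, so we may assume that $\theta\to\infty$ or $\theta=O(1)$. Samples can be discarded. In Theorem 1(i) we therefore take the smallest admissible $m\ge1$, and in Theorem 1(ii) we take $m$ even.

## III. Sketch of the proof

This section is informal, apart from the definitions of the two algorithms.

### A. Why is $M$ the threshold?

After a global sign change, a typical spin $\sigma_k$ has mean $\mu X_k$. Vertex $i$ then feels the field $\theta\mu t_iX_i$, and a majority vote over the samples fails at $i$ with probability about $e^{-\bar m\psi(t_i)}$. There are about $ne^{-dI(t)}$ vertices with $t_i\approx t$. The expected number of errors is therefore small once $\bar m$ exceeds $m_{\rm vote}$.

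**Algorithm 1 (voting, [Ye20]).**

1. Replace $\sigma^{(s)}$ by $-\sigma^{(s)}$ whenever $\sigma^{(s)}\cdot\sigma^{(1)}<0$.
2. Output the coordinatewise majority of the samples.

When $\mu=O(1/d)$, the statistic $m^{-1/2}\sum_s\sigma_i^{(s)}\sigma_j^{(s)}$ is roughly normal with mean $\beta\sqrt mA_{ij}$ and variance one. Its maximum over the non-neighbors of $i$ is about $\sqrt{2L}$. So most edges at $i$ stand out once $m$ exceeds $m_{\rm edge}$. We do not need the whole graph, because $o(d)$ errors at each vertex are harmless.

**Algorithm 2 (edges).**

1. For $i\ne j$, set $\hat A_{ij}=1$ if $\sum_s\sigma_i^{(s)}\sigma_j^{(s)}>z_m:=\sqrt{2(1+L^{-1/4})mL}$. Set all other entries to $0$.
2. Maximize $\operatorname{tr}(\hat AY)$ over $Y\succeq0$ with unit diagonal and $Y\mathbf 1=0$.
3. Output the signs of the first column of the maximizer.

We use Algorithm 1 if $m_{\rm vote}\le m_{\rm edge}$, and Algorithm 2 otherwise.

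### B. The critical window

The two thresholds cross when $\mu\asymp1/d$. We therefore need the mean of every spin up to an error $o(\mu+1/d)$. Replacing $A$ by $\bar A$ is too crude for this, and it even misplaces the critical point by an amount comparable to the window. Instead we compute the free energy per vertex with error $O(\mu^4/d+n^{-1/3})$, while the free energy gained by ordering is of order $\mu^4$. We then write $P_G$ as a mixture of measures with bounded covariance, and pass from averages to individual vertices.

### C. The converse

Below $m_{\rm vote}$, polynomially many vertices of a fixed type have tied votes. Below $m_{\rm edge}$, attaching a vertex to one more random neighbor changes the law of the other spins by only $n^{-c}$ in total variation. We can thus remove all edges of a tied vertex, one at a time, after which nothing reveals its label. It follows that exchanging the labels of two tied vertices costs only a factor $n^{o(1)}$ in probability. Since there are polynomially many such exchanges, no estimator can single out the truth.

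## IV. The threshold is $m_{\rm vote}$ when $\beta d\to\infty$

**Proposition 1.** *Both parts of Theorem 1 hold if $\theta\to\infty$.*

In this case $\rho>b$, $\mu\to1$, and $\psi(t)\sim\theta t$ on $[t_-,t_+]$. Also $M=m_{\rm vote}\asymp L/\theta$, so $m=o(L)$.

Put $\delta=C(\theta^{-1}+d^{-1/2})$ with $C$ large, and $\eta=(\log(1/\delta))^{-1/2}$. Call $\sigma$ *regular* if the set $\{k:\sigma_k\ne\chi X_k\}$ has at most $\delta n$ elements and contains at most $\eta d$ neighbors of each vertex. For $G\in\mathcal G_0$ and regular $\sigma$,
$$(K\sigma)_i=\chi X_i\,\theta\,(t_i+o(1))\qquad\text{for all }i. \tag{5}$$

**Lemma 2.** *With high probability all $m$ samples are regular.*

*Proof.* Let $c_1=(a-b)/2$ and $c_2=(a+b)/2-\rho<c_1$. On $\mathcal G_0$,
$$\tfrac12\sigma^TK\sigma=\tfrac12n\theta\big(c_1x^2+c_2z^2+O(d^{-1/2})\big).$$
Since $|x|+|z|\le1$, we have $c_1x^2+c_2z^2\le c_1-c(1-|x|)$. Comparing with $\sigma=X$, each configuration at Hamming distance more than $\delta n$ from both $X$ and $-X$ has probability at most $e^{-2n}$. Together they have probability at most $e^{-n}$.

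Fix $i$. On $\mathcal G_0$, the marginal of $P_G$ on the other spins has density at most $e^{Cd}$ with respect to $P_G^{\{i\}}$. The latter measure is independent of the edges at $i$. A fixed set of at most $\delta n$ vertices contains more than $\eta d$ neighbors of $i$ with probability at most $(ea\delta/\eta)^{\eta d}$. Since $\eta\log(\eta/\delta)\to\infty$ and $d\ge cL$, we have $e^{Cd}(ea\delta/\eta)^{\eta d}\le n^{-20}$. A union bound over vertices, signs and samples completes the proof. ∎

*Proof of Proposition 1.* (i) If all samples are regular, Algorithm 1 aligns them correctly. By (5), flipping spin $i$ of a regular configuration with $\sigma_i\ne\chi X_i$ multiplies its probability by $e^{2\theta(t_i+o(1))}$. Hence
$$P_G(\sigma\text{ is regular},\ \sigma_i\ne\chi X_i)\le e^{-2\theta(t_i-o(1))}.$$
An error at $i$ requires at least $\bar m/2$ such samples. This has probability at most $2^me^{-\bar m\theta(t_i-o(1))}=e^{-(1-o(1))\bar m\psi(t_i)}$. Now apply Lemma 1(c).

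(ii) For the type $t^*$ we have $np_{\rm type}=n^{-o(1)}e^{m_{\rm vote}\psi(t^*)}\ge n^c$. Fix a community. By Lemma 1(a,d) and a greedy choice, w.h.p. it contains an independent set $T$ of vertices of type $t^*$ with $|T|\asymp np_{\rm type}/d=o(n)$.

Condition on $G$ and on all spins outside $T$. By Lemma 2, w.h.p. each of the $m$ partial configurations has a regular extension. Since $T$ is independent and $|T|=o(n)$, all extensions then have the same sign $\chi^{(s)}$ and satisfy (5) for $i\in T$.

Call $(\sigma_i^{(s)})_{s\le m}$ the *column* of $i$. The pattern $((-1)^s\chi^{(s)})_{s\le m}$ opposes the field at $i\in T$ in exactly $m/2$ samples. Given all other columns, the column of $i$ therefore equals this pattern with probability at least
$$2^{-m}e^{-m\theta(t^*+o(1))}=e^{-(1+o(1))m\psi(t^*)}.$$
The number of such $i$ dominates a binomial variable whose mean is at least $n^{-o(1)}e^{(\epsilon-o(1))m_{\rm vote}\psi(t^*)}\ge n^c$. So w.h.p. at least $n^c/2$ vertices of each community have this same column.

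We finish as in [Ye20, Section IX]. The model is invariant under permutations of the vertices. Exchanging the labels of two vertices with equal columns therefore preserves the posterior probability of a labeling. Thus w.h.p. the true labeling has posterior probability $o(1)$, and every estimator has success probability $o(1)$. ∎

## V. Samples have overlap close to $\pm\mu$ with $X$ when $\beta d=O(1)$

**From now on $\theta=O(1)$.** Then $\mu$ is bounded away from $1$, and $\theta\asymp1$ whenever $\mu>0$. We use the scales
$$\gamma=\mu+1/d,\qquad \delta=d^{-1/4}.$$

**Proposition 2.** *With probability $1-O(n^{-20})$, the graph $G$ has the following property. Outside a set of configurations of $P_G$-probability at most $e^{-\sqrt n}$,*
$$\big||x|-\mu\big|+|z|\le C\delta\gamma,\qquad\text{and}\qquad x^2+z^2\le Cn^{-1/6}\ \text{ if }\mu=0.$$

For a pair $e=\{i,j\}$, write $\sigma_e=\sigma_i\sigma_j$ and $p_e=\bar A_{ij}$. The measure $P_G$ is proportional to the weight
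$$w(\sigma)=e^{-\alpha dnz^2/2}\prod_{e\in E(G)}(1+\tau\sigma_e).$$
Let $\Sigma$ be the set of configurations with $z=0$ and $x=\mu_n$, where $\mu_n=\mu+O(1/n)$ is an attainable value. Let $Z$ be the average of $w$ over $\Sigma$. We deduce Proposition 2 from the next lemma, and then prove the lemma.

**Lemma 3.** *With probability $1-O(n^{-20})$, we have $\log Z\ge n\lambda\mu^2/2-C(n\mu^4/d+n^{2/3})$.*

*Proof of Proposition 2.* Let $F(r)=\sum_{k\ge1}r^k/(2k(2k-1))$, so that $\log2-F(v^2)$ is the entropy of a sign with mean $v$. We have $F''\ge1/6$, and $F(r)-\lambda r/2$ is minimized over $[0,1]$ at $r=\mu^2$. Call the minimum $F_0$.

The two communities have magnetizations $z+x$ and $z-x$. By convexity of $F$, at most $2^ne^{-nF(x^2+z^2)}$ configurations have a given value of $(x,z)$. By (4),
$$E\,w(\sigma)\le\exp\big(\tfrac n2(\lambda x^2+\kappa z^2)+O(d)\big).$$
So the configurations with a given $(x,z)$ have expected total weight at most $2^n\exp(-nF_0-n\Psi+O(d))$, where
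$$\Psi=F(x^2+z^2)-\tfrac12(\lambda x^2+\kappa z^2)-F_0.$$
On the other hand, Stirling's formula and Lemma 3 give
$$\sum_\sigma w(\sigma)\ge|\Sigma|Z\ge2^n\exp\big(-nF_0-C(n\mu^4/d+n^{2/3})\big).$$
There are at most $n^2$ values of $(x,z)$. By Markov's inequality, with probability $1-O(n^{-20})$ the measure $P_G$ gives mass at most $e^{-\sqrt n}$ to the set where $\Psi>C'(\mu^4/d+n^{-1/3})$, for a large constant $C'$. We consider configurations outside this set.

Note that $\lambda-\kappa\ge(\rho-b)\theta$. If $\mu=0$, then (2) gives $\lambda,\kappa\le1$. Hence $\Psi\ge(x^2+z^2)^2/12$, and both claims follow.

If $\mu>0$, then $\rho>b$ and $\theta\ge c$, so
$$\Psi\ge\tfrac1{12}(x^2+z^2-\mu^2)^2+cz^2.$$
Thus $|z|$ and $|x^2-\mu^2|$ are $O(\gamma^2d^{-1/2})$. Finally, $(|x|-\mu)^2\le|x^2-\mu^2|$. ∎

*Proof of Lemma 3.* The quantity $H=\tau\sum_ep_e\sigma_e$ is constant on $\Sigma$ and equals $n\lambda\mu^2/2+O(d)$. For $\xi\in[0,1]$, define $Z_\xi$ like $Z$, but with edge probabilities $\xi p_e$. Let $\langle\cdot\rangle$ be the corresponding Gibbs average over independent $\sigma,\sigma'\in\Sigma$, and put
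$$R=\frac1n\sum_i\sigma_i\sigma_i',\qquad R'=\frac1n\sum_iX_i\sigma_i\sigma_i',\qquad \phi(\xi)=\xi H-E\log Z_\xi.$$
Differentiating in the edge probabilities gives
$$\frac{\partial}{\partial\xi}E\log Z_\xi=\sum_ep_e\,E\log(1+\tau\langle\sigma_e\rangle_{-e}),$$
where $\langle\cdot\rangle_{-e}$ is computed with $e$ deleted. Replacing $\langle\cdot\rangle_{-e}$ by $\langle\cdot\rangle$ costs $O(\tau\sum_ep_e^2)=O(d)$. We also have $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $\sum_e\langle\sigma_e\rangle^2\le n^2\langle R^2\rangle/2$. Therefore
$$\phi'(\xi)\le\tfrac a2\tau^2d\,nE\langle R^2\rangle+O(d). \tag{6}$$

Let $E_0$ denote the uniform average over $\Sigma^2$. Under $E_0$ and given $\sigma$, both $R-\mu_n^2$ and $R'$ are centered linear functions of two independent hypergeometric variables. By Hoeffding's inequality they are sub-Gaussian with variance proxy $O(1/n)$. So for a small absolute constant $c_0$,
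$$\log E_0e^{2c_0n(R^2+R'^2)}\le C(n\mu^4+1).$$
For fixed $\sigma,\sigma'\in\Sigma$, independence of the edges and (4) give
$$E[w(\sigma)w(\sigma')]=\prod_e\big(1+\xi p_e(\tau\sigma_e+\tau\sigma'_e+\tau^2\sigma_e\sigma'_e)\big)\le\exp\big(2\xi H+C\tau^2d\,n(R^2+R'^2)\big).$$
Since $\tau^2d\to0$, two applications of Jensen's inequality yield
$$c_0nE\langle R^2\rangle\le\log E\big[Z_\xi^2\langle e^{c_0nR^2}\rangle\big]-2E\log Z_\xi\le2\phi(\xi)+C(n\mu^4+1). \tag{7}$$
We have $\phi(0)=0$ and $\tau^2d=O(1/d)$. By (6), (7) and Gronwall's inequality, $\phi(1)\le C(n\mu^4/d+d)$.

Changing one edge changes $\log Z$ by $O(\tau)$. The edge-exposure martingale of $\log Z$ thus has bounded increments and total conditional variance $O(\tau^2nd)=O(n)$. By Bernstein's inequality for martingales, $\log Z\ge E\log Z-n^{2/3}$ except with probability $e^{-cn^{1/3}}$. ∎

## VI. Within a phase, every spin has mean close to $\pm X_i\tanh(\theta\mu t_i)$

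The *tilt* of a measure $\nu$ on a discrete cube by a vector $f$ is the probability measure proportional to $e^{f\cdot\sigma}\nu$. Call $\nu$ *stable* if all its tilts have covariance matrix at most $4\,\mathrm{Id}$. Tilts of stable measures are stable. A stable measure has the following properties:

- **(S1)** $v\cdot\sigma$ is sub-Gaussian around its mean, with variance proxy $4|v|^2$.
- **(S2)** Tilting by $f$ moves the mean vector by at most $4|f|$.
- **(S3)** For every function $\varphi$, the vector $\operatorname{Cov}(\sigma,\varphi)$ has norm at most $2\sqrt{\operatorname{Var}\varphi}$. In particular, each row of the covariance matrix has norm at most $2$.

The first two follow by integrating the covariance bound along a line of tilts. The third follows from the Cauchy–Schwarz inequality.

Let $|S|\le2$, $\lambda_1=\beta'd(a-b)/2$ and $\lambda_2=\beta'd(a+b)/2$. To a configuration on $S^c$ we attach independent Gaussian variables
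$$y_1\sim N\Big(\frac{\lambda_1}{n}\sum_{k\notin S}X_k\sigma_k,\ \frac{\lambda_1}{n}\Big),\qquad y_2\sim N\Big(\frac{\lambda_2}{n}\sum_{k\notin S}\sigma_k,\ \frac{\lambda_2}{n}\Big). \tag{8}$$
For $\sigma\sim P_G^S$, let $\pi^S$ be the law of $y=(y_1,y_2)$. Let $\nu_y^S$ be the conditional law of $\sigma$ given $y$, and let $u^S=u^S(y)$ be its mean vector. We omit $S$ when it is empty. These objects depend only on the graph and the labels outside $S$.

By (4), $\nu_y$ is proportional to
$$\exp\big(\tfrac12\sigma^TJ\sigma+(y_1X+y_2\mathbf 1)\cdot\sigma\big),\qquad J=\beta'(A-\bar A)-\frac{\alpha d}{n}(\mathbf 1\mathbf 1^T-\mathrm{Id}).$$
The same formula restricted to $S^c$ gives $\nu_y^S$. On $\mathcal G_0$ we have $\|\beta'(A-\bar A)\|=O(d^{-1/2})$. So all $\nu_y^S$ are stable, by Lemma 6 in Appendix B.

Define
$$\mathcal Y_\pm=\{y:|y_1\mp\lambda\mu|+|y_2|\le C\delta\gamma\}.$$
On $\mathcal G_0$ the rows of $K$ have bounded $\ell^1$ norm. Hence $P_G^S$ is within constant factors of the marginal of $P_G$ on $S^c$. Also $\lambda_1=\lambda+O(d^{-2})$. For $G\in\mathcal G_0$ as in Proposition 2, and $C$ large, it follows that
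$$\pi^S(\mathcal Y_+\cup\mathcal Y_-)\ge1-e^{-n^{1/3}}. \tag{9}$$

**Proposition 3.** *There is a set $\mathcal G\subset\mathcal G_0$ of probability $1-O(n^{-10})$ on which the conclusion of Proposition 2 holds and, uniformly in $y\in\mathcal Y_\pm$, $i\in[n]$ and $|S|\le2$:*

*(a) $u_i=\pm X_i\tanh(\theta\mu t_i)+o(\gamma)$;*

*(b) $|u^S|_\infty=O(\gamma)$ and $|u^S\mp\mu X_{S^c}|=o(\gamma\sqrt n)$;*

*(c) $\sum_{k\notin S}A_{ik}\,|u^S_k\mp\mu X_k|=o(d\gamma)$.*

*Proof.* By symmetry we take $y\in\mathcal Y_+$. By (S2), $u^S$ is $O(\sqrt n)$-Lipschitz in $y$. It is therefore enough to treat an $n^{-2}$-net of $\mathcal Y_+$, which has $O(n^4)$ points. We work on $\mathcal G_0$.

Let $g=J\sigma+y_1X+y_2\mathbf 1$ be the vector of local fields, and let $\bar g$ be its mean under $\nu_y$. The entries of $g$ are bounded, and the rows of $J$ have norm $O(d^{-1/2})$. Since $u_i$ is the mean of $\tanh g_i$, Taylor expansion and (S1) give
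$$u_i=\tanh\bar g_i+O\big(|\bar g_i|/d+d^{-3/2}\big). \tag{10}$$

**Step 1: the average error.** Let $\bar u=\mathbf 1\cdot u/n$. The spectral bound gives
$$\bar g=\lambda\mu X-\alpha d\,\bar u\mathbf 1+e,\qquad |e|\le C\delta(\gamma\sqrt n+|u|).$$
By (10), $u=\tanh(\lambda\mu X-\alpha d\,\bar u\mathbf 1)+e'$, where $e'$ obeys a bound of the same form. Averaging the coordinates,
$$\bar u=\tfrac12\big[\tanh(\lambda\mu-\alpha d\bar u)-\tanh(\lambda\mu+\alpha d\bar u)\big]+\mathbf 1\cdot e'/n.$$
The bracket is zero or has the sign opposite to $\bar u$, so $|\bar u|\le|e'|/\sqrt n$. As $\tanh(\lambda\mu)=\mu$, we get $|u-\mu X|\le C|e'|\le C\delta(\gamma\sqrt n+|u|)$. Hence
$$|u-\mu X|\le C\delta\gamma\sqrt n. \tag{11}$$

**Step 2: removing vertices.** Put $\Gamma=\gamma+|\bar g|_\infty=O(1)$. By (10), $|u|_\infty\le C\Gamma$. Summing out the spins in $S$ shows that $\nu_y^S$ is the marginal of $\nu_y$ reweighted by a function
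$$\varphi=(1+O(1/d))\prod_{k\in S}\operatorname{sech}g_k,$$
which is bounded below. We have $|\operatorname{sech}(v+\xi)-\operatorname{sech}v|\le|v||\xi|+\xi^2$. So (S1) gives $\operatorname{Var}\varphi\le C\Gamma^2$, and (S3) gives
$$|u^S-u_{S^c}|\le C\Gamma. \tag{12}$$

**Step 3: individual vertices.** Let
$$U_i=\{k\ne i:|u_k^{\{i\}}-\mu X_k|>\sqrt\delta\,\gamma\},\qquad \eta=(\log d)^{-1/2}.$$
By (11) and (12), $|U_i|\le C\delta n$ on $\mathcal G_0$. The set $U_i$ is independent of the edges at $i$. So the probability that $|U_i|\le C\delta n$ and $i$ has more than $\eta d$ neighbors in $U_i$ is at most $(C\delta/\eta)^{\eta d}\le n^{-20}$. We exclude this event for all $i$ and all net points, and intersect with the event of Proposition 2. This defines $\mathcal G$.

On $\mathcal G$ we have $\sum_kA_{ik}|u_k^{\{i\}}-\mu X_k|\le C\eta d\Gamma$. By (12) and Cauchy–Schwarz, replacing $u^{\{i\}}$ by $u$ costs $O(\sqrt d\,\Gamma)$. Thus
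$$\sum_kA_{ik}|u_k-\mu X_k|\le C\eta d\Gamma. \tag{13}$$
By (11), $\beta'(\bar Au)_i=y_1X_i+O(\delta\gamma)$ and $\bar u=O(\delta\gamma)$. Therefore
$$\bar g_i=\beta'(Au)_i+O(\delta\gamma)=\theta\mu t_iX_i+O(\eta\Gamma).$$
This gives $\Gamma\le C\gamma+C\eta\Gamma$, so $\Gamma=O(\gamma)$. Now (a) follows from (10), (b) from (11) and (12), and (c) from (12) and (13). ∎

## VII. Exact recovery in polynomial time when $\bar m\ge(1+\epsilon)M$

By Lemma 1(b), $m_{\rm vote}\asymp L/\mu^2$ when $\mu>0$. Thus $M=m_{\rm vote}$ implies $\gamma\asymp\mu$, and $M=m_{\rm edge}$ implies $\gamma\asymp1/d$. The next two propositions complete the proof of Theorem 1(i).

### A. Voting

**Proposition 4.** *If $M=m_{\rm vote}$, Algorithm 1 succeeds w.h.p.*

*Proof.* Here $m=n^{o(1)}$. Attach a variable $y^{(s)}$ to each sample by (8), with $S=\emptyset$. Condition on $G\in\mathcal G$ and on these variables. By (9), w.h.p. each $y^{(s)}$ lies in $\mathcal Y_{\chi_s}$ for some sign $\chi_s$.

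For $s\ne1$, the product $\sigma^{(1)}\cdot\sigma^{(s)}$ has mean $(1+o(1))\chi_1\chi_sn\mu^2$ by Proposition 3(b). Its variance is $O(n)$ by stability. By Chebyshev's inequality, the alignment step fails with probability $O(m/(n\mu^4))=o(1)$.

By Proposition 3(a), the independent signs $\chi_sX_i\sigma_i^{(s)}$ have means at least $\tanh h$, where $h=(1-o(1))\theta\mu t_i$. The Chernoff bound with parameter $h$ shows that their sum is nonpositive with probability at most $(\cosh h)^{-m}$. Since $m\sim\bar m$, Lemma 1(c) applies. ∎

### B. Edges

**Proposition 5.** *If $M=m_{\rm edge}$, Algorithm 2 succeeds w.h.p.*

We need the pair correlations. In this subsection $\langle\cdot\rangle$ denotes expectation under $P_G$.

**Lemma 4.** *If $\gamma=O(1/d)$ and $G\in\mathcal G$, then $\langle\sigma_i\sigma_j\rangle=\beta A_{ij}+O(\beta/\sqrt d)$ for all $i\ne j$.*

*Proof.* Conditioning on $y$ and using (9), (S1) and Proposition 3(b), we obtain
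$$\langle(v\cdot\sigma)^4\rangle^{1/4}\le C(|v|+|v|_1/d)\qquad\text{for every }v. \tag{14}$$
In particular, $h_i=(K\sigma)_i$ has $L^4$ norm $O(\beta\sqrt d)$.

Put $k_0=\tanh K_{ij}$ and $V=\tanh(h_i-K_{ij}\sigma_j)\tanh(h_j-K_{ij}\sigma_i)$. Given the other spins, $\sigma_i\sigma_j$ has mean
$$\frac{k_0+V}{1+k_0V}=k_0+V+O(|k_0V|).$$
Using $|\tanh v-v|\le|v|^3$ and $\beta d=O(1)$, we get
$$\langle\sigma_i\sigma_j\rangle=\beta A_{ij}+\langle h_ih_j\rangle+O(\beta/\sqrt d).$$

Since $h_j-K_{jk}\sigma_k$ does not depend on $\sigma_k$,
$$\langle\sigma_kh_j\rangle=\langle\tanh(h_k)h_j\rangle+O(|K_{jk}|)=\langle h_kh_j\rangle+O(|K_{jk}|+\beta^2).$$
The bound on common neighbors gives $\sum_k|K_{ik}K_{kl}|=O(\beta^2)$ for $l\ne i$. Multiplying the last display by $K_{ik}$ and summing over $k$,
$$\langle h_ih_j\rangle=\langle(K^2\sigma)_i\,h_j\rangle+O(\beta^2).$$
Row $i$ of $K^2$ has $\ell^1$ norm $O(\beta^2d^2)$, diagonal entry $O(\beta^2d)$, and other entries $O(\beta^2)$. Its Euclidean norm is therefore $O(\beta^2d)$. By (14), $\langle(K^2\sigma)_ih_j\rangle=O(\beta^3d^{3/2})=O(\beta/\sqrt d)$. ∎

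*Proof of Proposition 5.* We have $m\beta/z_m\to\sqrt{1+\epsilon}$ and $\beta=O(1/L)$. Let $k=\lceil\sqrt L\rceil$. For a vertex $i$ and a set $U$ of $k$ other vertices, put $V=\sigma_i\sum_{j\in U}\sigma_j$. Then $|V|\le k$, and Lemma 4 gives $\langle V^2\rangle\le k(1+O(L^{-1/2}))$.

If $U$ consists of non-neighbors of $i$, then $m\langle V\rangle=O(kz_mL^{-1/2})$. Also $kz_m/m=O(L^{-1/2})$. Bernstein's inequality gives
$$P\Big(\sum_sV^{(s)}>kz_m\ \Big|\ G\Big)\le\exp\big(-kL(1+L^{-1/4}-O(L^{-1/2}))\big).$$
There are at most $n^{k+1}$ choices of $(i,U)$, and $kL^{-1/4}\to\infty$. So w.h.p. no vertex has $k$ false edges.

If $U$ consists of neighbors of $i$, then $m\langle V\rangle\ge(1+c)kz_m$. The sum is then at most $kz_m$ with probability at most $n^{-ck}$. There are at most $n(Cd)^k=n^{o(k)}$ choices, so w.h.p. no vertex misses $k$ edges. Thus every row of $\hat A-A$ has $\ell^1$ norm at most $2k=o(d)$, and $\|\hat A-A\|=o(d)$.

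We now use the certificate of [HWX16]. Let $B=\operatorname{diag}(X_i(\hat AX)_i)-\hat A$, so that $BX=0$. For a unit vector $v$ orthogonal to $X$ and $\mathbf 1$, Lemma 1(a) and (4) give
$$v^TBv\ge t_-d-o(d)-C\sqrt d>0.$$
Every feasible $Y$ has range in $\mathbf 1^\perp$. Hence $\operatorname{tr}(\hat AXX^T)-\operatorname{tr}(\hat AY)=\operatorname{tr}(BY)\ge0$, with equality only for $Y=XX^T$. ∎

## VIII. Every estimator fails when $\bar m\le(1-\epsilon)M$

In this section $m$ is even and $m\le(1-\epsilon)M$. In particular,
$$m\beta^2\le2(1-\epsilon)L,\qquad m\theta^2\gamma^2=O(L). \tag{15}$$
After passing to a subsequence, we are in one of two cases.

**Case A: $\mu d\to0$.** Put $t=(a-b)/2$, $h_*=0$ and $p_{\rm tie}=1$. Call every vertex *tied*.

**Case B: $\mu d\ge c$.** Here $\gamma\asymp\mu$ and $m=n^{o(1)}$. Put $t=t^*$, $h_*=\theta\mu t$ and
$$p_{\rm tie}=\binom{m}{m/2}(2\cosh h_*)^{-m}=n^{-o(1)}e^{-m\psi(t)}.$$
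Call $i$ *tied* if $\sum_s\chi^{(s)}\sigma_i^{(s)}=0$. Suppose that $G\in\mathcal G$ and that variables $y^{(s)}$ are attached by (8). By Proposition 2, $\chi^{(s)}=\operatorname{sign}(y_1^{(s)})$ for all $s$, except with probability at most $n^{-20}$. We may therefore use these signs to define ties.

In both cases, call a vertex *ambiguous* if it has type $t$ and is tied. By Lemma 1(b,d),
$$N:=np_{\rm type}p_{\rm tie}\ge n^c.$$
In particular, $p_{\rm type}$ and $p_{\rm tie}$ are at least $1/n$. We write $P_X$ for the law of the model given the labeling $X$. The converse rests on two statements.

**Lemma 5.** *With high probability, each community contains at least $Nn^{-o(1)}$ ambiguous vertices.*

**Proposition 6.** *Let $X_i\ne X_j$, and let $X'$ be obtained by exchanging these two labels. Let $\mathcal B_{ij}$ be the event that $i$ and $j$ are ambiguous and not adjacent. For every event $\mathcal F$ determined by the samples,*
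$$P_X(\mathcal F\cap\mathcal B_{ij})\le n^{o(1)}P_{X'}(\mathcal F)+n^{-c}(N/n)^2.$$

*Proof of Theorem 1(ii).* We may assume that $\hat X$ is deterministic. Apply Proposition 6 with $\mathcal F=\{\hat X=\pm X\}$, sum over the pairs with opposite labels, and average over $X$.

The terms $P_{X'}(\mathcal F)$ add up to the expected number of exchanges that turn the true labeling into $\pm\hat X$. This number is at most $2$. By Lemma 5 and the degree bound, w.h.p. at least $N^2n^{-o(1)}$ of the events $\mathcal B_{ij}$ occur. Hence
$$N^2n^{-o(1)}\big(P(\hat X=\pm X)-o(1)\big)\le n^{o(1)}+n^{-c}N^2.$$
Since $N\ge n^c$, the success probability is $o(1)$. ∎

### A. Proof of Lemma 5

Case A is Lemma 1(d). In Case B, condition on $G\in\mathcal G$ and on variables $y^{(s)}\in\mathcal Y_+\cup\mathcal Y_-$ attached with $S=\emptyset$.

For $i$ of type $t$, the signs $\operatorname{sign}(y_1^{(s)})\sigma_i^{(s)}$ are independent with means $X_i\tanh h_*+o(\mu)$, by Proposition 3(a). Without the error terms, the probability of a tie would be $p_{\rm tie}$. Since $m\mu^2=O(L)$, Lemma 7 in Appendix C shows that it is at least $n^{-o(1)}p_{\rm tie}$. By Lemma 1(d), w.h.p. the conditional mean $N'$ of the number of ambiguous vertices in a given community is at least $Nn^{-o(1)}$.

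Let $C^{(s)}$ be the covariance matrix of $\nu_{y^{(s)}}$. All spin means are bounded away from $\pm1$. So the joint law of two columns $i\ne j$ is at most $\exp(C\sum_s|C_{ij}^{(s)}|)$ times the product of their laws. By (S3), for each $i$ at most $(2mL)^2=n^{o(1)}$ indices $j$ have $\sum_s|C_{ij}^{(s)}|>1/L$. The variance of the count is therefore at most $n^{o(1)}N'+O(N'^2/L)=o(N'^2)$. Chebyshev's inequality finishes the proof. ∎

### B. Removing the edges at two vertices

Let $S=\{i,j\}$, and let $G^S$ be the graph induced on $S^c$. Condition on $A_{ij}=0$ and on values of $A_i,B_i,A_j,B_j$ that are $O(d)$. This does not change the law of $G^S$.

List the neighbors of $i$ and then those of $j$, one community at a time and in random order within each. Call the list $k_1,\dots,k_D$, where $D=O(d)$, and let $i_l\in S$ be the vertex to which $k_l$ is attached. Given $G^S$ and the earlier entries, $k_l$ is uniform on a set of at least $n/3$ vertices. We assume that all $\nu_y^S$ are stable. This is a property of $G^S$, and it fails with probability $O(n^{-20})$.

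Fix $(y,\sigma_S)$. Let $\nu^0$ be the tilt of $\nu_y^S$ by $f_0=-\frac{\alpha d}{n}(\sigma_i+\sigma_j)\mathbf 1$. Let $\nu^l$ be $\nu^{l-1}$ reweighted by $1+\tau\sigma_{i_l}\sigma_{k_l}$, which is also a tilt. Write the mean of $\sigma_{k_l}$ under $\nu^{l-1}$ as $u^S_{k_l}+\Delta_l$.

The total tilt always has norm $O(d^{-1/2})$. By (S2), for each fixed $(y,\sigma_S)$,
$$|\Delta_l|\le Cd^{-1/2},\qquad E[\Delta_l^2\mid G^S,k_1,\dots,k_{l-1}]\le C/n. \tag{16}$$

Now draw $\sigma\sim P_G$ and attach $y$ to $\sigma_{S^c}$ by (8). Given $(y,\sigma_S)$, the remaining spins have law $\nu^D$. The pair $(y,\sigma_S)$ has density proportional to $e^\zeta$ with respect to $\pi^S\otimes\mathrm{Unif}$, where
$$\zeta=-\frac{\alpha d}{n}\sigma_i\sigma_j+\log E_{\nu_y^S}e^{f_0\cdot\sigma}+\sum_l\log\big(1+\tau\sigma_{i_l}(u^S_{k_l}+\Delta_l)\big).$$
We always have $|\zeta|\le C\theta$. By (S1) and Taylor expansion,
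$$\zeta=\tau\sum_l\sigma_{i_l}u^S_{k_l}+O\Big(\frac\theta n\big(1+|\mathbf 1\cdot u^S|\big)+\beta^2d\,|u^S|_\infty^2+\beta\sum_l|\Delta_l|\Big). \tag{17}$$

Finally, fix $G^S$ and any $m$ pairs $(y^{(s)},\sigma_S^{(s)})$, with associated measures $\nu_s^l$. Apply Lemma 8 of Appendix C to each $k_l$, conditionally on the earlier entries. Summing the $D=n^{o(1)}$ errors gives
$$\Big\|E_{k_1,\dots,k_D}\bigotimes_s\nu_s^D-\bigotimes_s\nu_s^0\Big\|_{\rm TV}\le n^{-c}. \tag{18}$$

### C. Proof of Proposition 6

Let $\mathcal T$ be the event that $i$ and $j$ have type $t$ and are not adjacent. Its probability is the same under $P_X$ and $P_{X'}$, and is of order $p_{\rm type}^2$. We use the construction above conditionally on $\mathcal T$. Let $\mathcal E$ be the event that $i$ and $j$ are both tied.

Define $\tilde P_X$ in the same way as $P_X(\cdot\mid\mathcal T)$, but with $\zeta$ replaced by
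$$\zeta_0=h_*\operatorname{sign}(y_1)(X_i\sigma_i+X_j\sigma_j).$$

**Step 1: under $\tilde P_X$, ties hide the labels.** Under $\tilde P_X$, the pairs $(y^{(s)},\sigma_S^{(s)})$ are independent of the list given $G^S$, and each $y^{(s)}$ has law $\pi^S$. The event $\mathcal E$ has probability $p_{\rm tie}^2$, and it is independent of the graph, the list and the $y^{(s)}$. Given $\mathcal E$ and the $y^{(s)}$, the two columns are uniform among the tied pairs of columns.

Let $Q$ be the law of the samples obtained from $\tilde P_X(\cdot\mid\mathcal E)$ when $\nu^D$ is replaced by $\nu^0$. By the preceding paragraph, $Q$ does not depend on $X_i$ or $X_j$. By (18),
$$\tilde P_X(\mathcal F\cap\mathcal E)=p_{\rm tie}^2\big(Q(\mathcal F)+O(n^{-c})\big)=\tilde P_{X'}(\mathcal F\cap\mathcal E)+O(n^{-c}p_{\rm tie}^2). \tag{19}$$

**Step 2: comparison with the true law.** By (16), the event $|\Delta_l|>n^{-1/4}$ has conditional probability $O(n^{-1/2})$. For fixed $(y,\sigma_S)$, it occurs for more than $100$ indices $l$ with probability at most $(Cd/\sqrt n)^{100}\le n^{-40}$. Otherwise $\sum_l|\Delta_l|=O(d^{-1/2})$.

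Call the graph and the list *good* if $G\in\mathcal G$ and this last bound holds outside a set of $(y,\sigma_S)$ of $(\pi^S\otimes\mathrm{Unif})$-measure at most $n^{-20}$. By Fubini's theorem, Markov's inequality and $P(\mathcal T)\ge cn^{-2}$, they are good with conditional probability $1-O(n^{-8})$.

Fix a good graph and list, and take $y\in\mathcal Y_\pm$ with $(y,\sigma_S)$ outside the exceptional set. By Proposition 3(b) and $\theta\gamma\ge\beta$, the error term in (17) is $o(\theta\gamma)$. By Proposition 3(c), the main term is
$$\pm\theta\mu t(X_i\sigma_i+X_j\sigma_j)+o(\theta\gamma).$$
In both Case A and Case B this gives $\zeta-\zeta_0=o(\theta\gamma)$. For all other $(y,\sigma_S)$ we have $|\zeta-\zeta_0|\le C\theta$. By (9) and (15), the mean square of $\zeta-\zeta_0$ for one sample under $\tilde P_X$ is therefore $o(L/m)$.

Lemma 7 now applies conditionally on each good graph and list. For every event $\mathcal H$ we obtain
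$$P_X(\mathcal H\mid\mathcal T)\le n^{o(1)}\tilde P_X(\mathcal H)+O(n^{-8}),\qquad \tilde P_{X'}(\mathcal H)\le n^{o(1)}P_{X'}(\mathcal H\mid\mathcal T)+O(n^{-8}).$$
Take $\mathcal H=\mathcal F\cap\mathcal E$, use (19), and multiply by $P(\mathcal T)$. The terms $O(n^{-8})$ are absorbed because $p_{\rm tie}^2\ge n^{-2}$. This proves Proposition 6 and completes the proof of Theorem 1. ∎

## IX. No estimator beats guessing when $\lambda\le1$ and $m\le(1-\epsilon)M$

Under the assumptions of Theorem 2 we have $\theta=O(1)$, $\mu=0$ and $\gamma=1/d$. We are in Case A, where the parity of $m$ plays no role.

**Proposition 7.** *Under the assumptions of Theorem 2, let $X'$ be obtained from $X$ by exchanging two opposite labels $X_i,X_j$. Then the laws of the samples under $P_X$ and $P_{X'}$ are at total variation distance $o(1)$.*

*Proof.* With high probability, $i$ and $j$ are not adjacent, their degrees are $O(d)$, and $G^S$ is the restriction of some graph in $\mathcal G$. Fix such a $G^S$ and the four neighbor counts. We bound the mean square of (17) over the list and over $(y,\sigma_S)\sim\pi^S\otimes\mathrm{Unif}$. By (9), values of $y$ outside $\mathcal Y_+\cup\mathcal Y_-$ contribute $O(\theta^2e^{-n^{1/3}})$.

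The average of $u^S$ over a community is the conditional mean of that community's magnetization given $y$. By Jensen's inequality and Proposition 2, its mean square is $O(n^{-1/6})$. By Proposition 3(b), $|u^S|^2/n=o(d^{-2})$. The main term of (17) consists of four sums of $O(d)$ coordinates of $u^S$, each sampled without replacement from one community. Its mean square is thus at most
$$C\beta^2\big(d^2n^{-1/6}+d\cdot o(d^{-2})\big)=o(\beta^2/d).$$
By the same facts, (16) and $|u^S|_\infty=O(1/d)$, the error terms also have mean square $o(\beta^2/d)$. Hence $mE\zeta^2=o(L/d)=o(1)$.

Here $\zeta_0=0$. By Markov's inequality over the list and the last part of Lemma 7, replacing $\zeta$ by $0$ changes the law of the samples by $o(1)$. By (18), so does replacing $\nu^D$ by $\nu^0$. The resulting law $Q$ depends neither on the neighbor counts nor on $X_i,X_j$. ∎

*Proof of Theorem 2.* Fix $i\ne k$. Draw $X$, and then draw $j$ uniformly from the community that does not contain $i$. Exchanging $X_i$ and $X_j$ preserves the law of $(X,j)$. It reverses the sign of $X_iX_k$ unless $j=k$, which has probability $O(1/n)$. By Proposition 7,
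$$E[\hat X_i\hat X_kX_iX_k]=-E[\hat X_i\hat X_kX_iX_k]+o(1),$$
uniformly in $i\ne k$. Summing over $i$ and $k$ gives $E(\hat X\cdot X)^2=o(n^2)$. ∎

## X. Future directions

Condition (2) leaves out the low-temperature phase with $\alpha\le b\beta$. In particular, we do not address Case (ii) of [Ye20, Theorem 1], where $\beta$ is constant and the samples lie near $\pm\mathbf 1$. In that phase the mean of a spin carries information about its degree, which is a third source of information besides votes and edges.

A second question concerns polynomial degrees. We used $d=n^{o(1)}$ to remove edges one at a time. For $d=n^c$, many edges that are individually invisible may be detectable together, and we expect the constant $2$ in $m_{\rm edge}$ to decrease.

## Appendix A. Proof of Lemma 1

(a) We use [LR15, Theorem 5.2]: if a graph has independent edges with probabilities at most $d_0/n$, where $d_0\ge c\log n$, then for every $r$ there is a $C$ such that $\|A-EA\|\le C\sqrt{d_0}$ with probability at least $1-n^{-r}$. The degree bound follows from the Chernoff bound and $d\ge cL$. Two given vertices have $k$ common neighbors with probability at most $(np^2)^k=n^{-k+o(1)}$, which gives the third property of $\mathcal G_0$.

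Next,
$$Ee^{\xi(A_i-B_i)}\le2\exp\Big(d\Big[\frac a2(e^\xi-1)+\frac b2(e^{-\xi}-1)\Big]\Big).$$
So $P(t_i\le t)\le2e^{-dI(t)}$ for $t\le(a-b)/2$, and $P(t_i\ge t)\le2e^{-dI(t)}$ for $t\ge(a-b)/2$. The function $I$ is convex, vanishes at $(a-b)/2$, tends to infinity, and satisfies $I(0)=(\sqrt a-\sqrt b)^2/2$. By (1) we can choose $t_\pm$ with $dI(t_\pm)\ge(1+c)L$. A union bound shows that w.h.p. all $t_i$ lie in $[t_-,t_+]$.

(b) The numerator in (3) is negative outside $[t_-,t_+]$. It is at most $L$ everywhere, and it equals $L$ at $(a-b)/2$. Since $\log\cosh v\asymp\min(v,v^2)$ for $v>0$, all values of $\psi$ on $[t_-,t_+]$ have the same order. This proves (b).

(c) Each $t_i$ takes $O(d)$ values in $[t_-,t_+]$. By the tail bounds above and Markov's inequality, w.h.p. $\sum_ie^{dI(t_i)}\le n^{1+o(1)}$. By (3) and (b),
$$(1-o(1))\bar m\psi(t_i)\ge(1+\epsilon/2)m_{\rm vote}\psi(t_i)\ge L-dI(t_i)+cL.$$
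So the sum in (c) is at most $n^{-c+o(1)}$.

(d) Since $d^2/n\to0$, the two binomial probabilities are asymptotic to Poisson probabilities with means $ad/2$ and $bd/2$. Stirling's formula gives $p_{\rm type}\asymp e^{-dI(t)}/d$.

Given $A_{ij}$, the neighbor counts of $i$ and $j$ are independent. Each vertex has type $t$ with probability $(1+O(p))p_{\rm type}$ given $A_{ij}=0$, and with probability $O(p_{\rm type})$ given $A_{ij}=1$. So both have type $t$ with probability $(1+O(p))p_{\rm type}^2$, and Chebyshev's inequality applies. ∎

## Appendix B. Auxiliary lemma used in Section VI

**Lemma 6.** *Let $W$ be symmetric with $\|W\|\le1/8$, and let $\xi\ge0$. For every $f$, the measure on a discrete cube proportional to $\exp(\frac12\sigma^TW\sigma-\xi(\mathbf 1\cdot\sigma)^2+f\cdot\sigma)$ has covariance at most $4\,\mathrm{Id}$.*

*Proof.* First let $W=0$. A sum of independent signs has a log-concave law on its lattice, and convolution preserves log-concavity. Hence the sequence
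$$\varphi(r)=E\exp\Big(-\xi\Big(r+\sum_{k\ne i,j}\sigma_k\Big)^2\Big),\qquad r\in2\mathbb Z,$$
with the expectation taken under the product measure with field $f$, satisfies $\varphi(2)\varphi(-2)\le\varphi(0)^2$. This says that $\operatorname{Cov}(\sigma_i,\sigma_j)\le0$ for $i\ne j$.

The conditional mean of $\sigma_i$ given $\mathbf 1\cdot\sigma$ is the same as under the product measure. It is nondecreasing in $\mathbf 1\cdot\sigma$, by log-concavity of the law of $\sum_{k\ne i}\sigma_k$. Thus $\operatorname{Cov}(\sigma_i,\mathbf 1\cdot\sigma)\ge0$. Every row of the covariance matrix therefore has $\ell^1$ norm at most $2$. If $\Lambda(f)$ is the log-partition function for $W=0$, we conclude that $\nabla^2\Lambda\preceq2\,\mathrm{Id}$ everywhere.

For general $W$, write $W+\|W\|\mathrm{Id}=B^2$ with $B$ symmetric and $\|B\|^2\le1/4$. The measure is a mixture of the measures with $W=0$ and field $f+Bg$, where $g$ has density proportional to $\exp(-|g|^2/2+\Lambda(f+Bg))$. The negative logarithm of this density has Hessian at least $\frac12\mathrm{Id}$.

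By the Brascamp–Lieb inequality [BL76], every smooth function of $g$ has variance at most twice the mean square of its gradient. The function $E[v\cdot\sigma\mid g]$ has gradient $B\,\nabla^2\Lambda\,v$, of norm at most $|v|$. The law of total variance gives $\operatorname{Var}(v\cdot\sigma)\le2|v|^2+2|v|^2$. ∎

## Appendix C. Auxiliary lemmas used in Sections VIII and IX

**Lemma 7.** *Let $P=\bigotimes_sP_s$ and $Q=\bigotimes_sQ_s$, where $dP_s/dQ_s\propto e^{\zeta_s}$ and $|\zeta_s|\le C$. If $\sum_sE_{Q_s}\zeta_s^2=o(L)$, then uniformly over events $\mathcal H$,*
$$P(\mathcal H)\le n^{o(1)}Q(\mathcal H)+n^{-10},\qquad Q(\mathcal H)\le n^{o(1)}P(\mathcal H)+n^{-10}.$$
*If the sum is $o(1)$, then $\|P-Q\|_{\rm TV}=o(1)$.*

*Proof.* The density $\ell_s=dP_s/dQ_s$ is bounded above and below. It has mean one under $Q_s$ and satisfies $E_{Q_s}(\ell_s-1)^2\le CE_{Q_s}\zeta_s^2$. By Taylor expansion, for each fixed real $k$ the product $\ell=\prod_s\ell_s$ satisfies
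$$E_Q\ell^k\le\exp\Big(C_k\sum_sE_{Q_s}\zeta_s^2\Big).$$
For fixed $k>0$ and large $n$, Markov's inequality gives $P(\ell>n^{11/k})\le n^{-10}$ and $Q(\ell<n^{-11/k})\le n^{-10}$. Letting $k$ grow slowly proves the first claim. The case $k=2$ proves the second. ∎

**Lemma 8.** *Suppose that $\beta\to0$ and $m\beta^2\le2(1-\epsilon)L$. Let $\nu_1,\dots,\nu_m$ be stable measures on a common discrete cube, let $\eta_1,\dots,\eta_m$ be signs, and let $U$ be a set of at least $n/3$ coordinates. Let $\nu_{s,k}$ be $\nu_s$ reweighted by $1+\tau\eta_s\sigma_k$. Then, for some $c=c(\epsilon)>0$ and large $n$,*
$$\Big\|\frac1{|U|}\sum_{k\in U}\bigotimes_s\nu_{s,k}-\bigotimes_s\nu_s\Big\|_{\rm TV}\le n^{-c}.$$

*Proof.* Let $u^{(s)}$ and $C^{(s)}$ be the mean and covariance of $\nu_s$, and let $E$ denote expectation under $\bigotimes_s\nu_s$. The density of $\bigotimes_s\nu_{s,k}$ is
$$\ell_k=\prod_s\frac{1+\tau\eta_s\sigma_k^{(s)}}{1+\tau\eta_su_k^{(s)}}.$$
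Under $\bigotimes_s\nu_{s,k}$, the variable $\log\ell_k$ is a sum of $m$ independent terms, each ranging over an interval of length $2\beta'$. The mean of each term is the relative entropy of a sign tilted by $\pm\beta'$ with respect to the untilted sign. Since a sign has variance at most one, this is at most $\int_0^{\beta'}v\,dv=\beta'^2/2$. So $\log\ell_k$ has mean at most $(1-\epsilon+o(1))L$.

Put $\tilde\ell_k=\ell_k\mathbb 1\{\ell_k\le n^{1-\epsilon/2}\}$. Hoeffding's inequality gives $E\tilde\ell_k\ge1-n^{-c}$.

For all $k$ and $l$,
$$E\ell_k\ell_l=\prod_s\Big(1+\frac{\tau^2C^{(s)}_{kl}}{(1+\tau\eta_su_k^{(s)})(1+\tau\eta_su_l^{(s)})}\Big)\le e^{r_{kl}},\qquad r_{kl}=2\tau^2\sum_s|C_{kl}^{(s)}|.$$
By (S3), $(\sum_lr_{kl}^2)^{1/2}\le4m\tau^2=O(L)$. So for each $k$, only $O(L^2n^{\epsilon/4})$ indices $l$ have $r_{kl}>n^{-\epsilon/8}$. For those indices we use $E\tilde\ell_k\tilde\ell_l\le n^{1-\epsilon/2}$. This gives
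$$E\Big(\frac1{|U|}\sum_{k\in U}\tilde\ell_k\Big)^2\le1+O(n^{-\epsilon/8})+O(L^2n^{-\epsilon/4}).$$
Hence the average of the $\tilde\ell_k$ is within $n^{-c}$ of $1$ in mean square. Since $E(\ell_k-\tilde\ell_k)\le n^{-c}$, the lemma follows after decreasing $c$. ∎
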